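# Probabilistic analysis of tour partitioning for arbitrary customer distributions: when the factor 2 is tight

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the unit-demand vehicle routing problem with one depot and $n$ independent customers drawn from a fixed planar distribution with bounded support. For uniform customers, Bompadre, Dror and Orlin (2007) proved that iterated tour partitioning, applied to an optimal tour, has an asymptotic ratio strictly below 2. We determine how far this extends in terms of the expected length $t(n)$ of that tour. If the ratio converges to 2 in probability, then $t$ is slowly varying. Conversely, every nondecreasing, unbounded, slowly varying order of growth is attained by a nonatomic distribution whose ratio, for suitable capacities, converges to 2 in probability. Along a subsequence the ratio can converge to 2 even when $t(n)$ eventually exceeds any prescribed sequence of order $o(\sqrt n)$, but not when $t(n)$ has order $\sqrt n$. The positive results follow from a lower bound on the optimal cost that requires no density.

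*Keywords:* Vehicle routing problem; tour partitioning; singular distribution; slow variation; probabilistic analysis of algorithms

2020 Mathematics Subject Classification: Primary 68W40; Secondary 90B06, 60D05

## 1. Introduction

### 1.1. Unit-demand vehicle routing with general customers

In the unit-demand Euclidean vehicle routing problem (VRP), $n$ customers in the plane must be served by closed routes through a depot. A route serves at most $Q$ customers, and the total length is to be minimized. The iterated tour partitioning (ITP) heuristic of Haimovich and Rinnooy Kan [7] cuts a traveling salesman tour after every $Q$th customer, joins the pieces to the depot, and keeps the best of the $Q$ possible offsets. Given an optimal tour, it costs at most twice the optimum [1]. Li and Simchi-Levi [10] showed that this factor is tight in general metrics.

Bompadre, Dror and Orlin [4] proved that, for independent uniform customers in a square, the ratio is at most $2-\hat c$ with probability tending to 1, where $\hat c>0$ is a constant. Mathieu and Zhou [11] lowered the bound to 1.915. They also showed that ITP, given a suitable nearly optimal tour, need not be asymptotically optimal. Nie and Zhou [12] obtained the ratio 1.55 for a sweep algorithm and noted that their analysis applies to ITP.

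All three papers treat the uniform distribution. It is remarked in [4] that the results extend to more general distributions, which are not specified, and a similar remark about densities appears in [11]. The proof in [4] compares nearest-neighbor distances of order $n^{-1/2}$ with a tour of order $\sqrt n$. For a singular distribution the tour has length $o(\sqrt n)$ [2], and there need be no common scale of distances. This is the situation for customers on a road network or on a self-similar set [8].

We ask whether independence alone keeps the ratio away from 2. It does not, and the answer is governed by the expected tour length $t(n)$. For one depot, a planar distribution with bounded support, and an optimal input tour, our contributions are the following.

1. If doubling the sample multiplies $t(n)$ by $1+\theta$, then the ratio is at most $2-c\theta^3$ for all capacities simultaneously, except with probability $O(\theta^{-6}t(n)^{-2})$. The constants are absolute (Theorem 1). Hence the ratio can converge to 2 only if $t$ is slowly varying.
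2. This condition is sharp. Every nondecreasing, unbounded, slowly varying order of growth occurs for a nonatomic distribution whose ratio, for suitable capacities, converges to 2 in probability (Theorem 2).
3. The conclusion of [4] holds whenever $t(n)=\Omega(\sqrt n)$, and no weaker lower bound on $t$ suffices. For any $a_n=o(\sqrt n)$, there is a distribution with $t(n)\ge a_n$ for large $n$ whose ratio tends to 2 in probability along a subsequence (Theorem 3).
4. For small $\gamma>0$, there is a distribution with $t(n)=\Theta(n^\gamma)$ whose ratio, for suitable capacities, is at least $2-O(\gamma)$ with probability tending to 1 (Theorem 4).

Our lower bound starts from an observation of Blauth, Traub and Vygen [3]: if the ratio is close to 2, then most optimal routes consist of two nearly radial paths. Separating such a path into monotone parts and short exceptional parts follows an idea used in regret-bounded routing [6]. We show that the paths can be completed, at small cost, to a network that passes close to the points of a fresh sample. The tour length then hardly grows with the sample size. In our examples, vehicles serve customers during their radial trips, an effect also exploited in [11]. We arrange for these trips to replace almost the whole tour.

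Section 2 contains the deterministic bounds and Section 3 their probabilistic consequences. The examples are constructed in Section 4 and analyzed in Section 5. Section 6 is a summary.

### 1.2. Notation

After translating and scaling, the depot is the origin $o$ and the customers lie in the closed unit disc $\mathbb D$. They are independent points $X_1,X_2,\dots$ with a common law $\mu$, which is not the point mass at $o$. We write $X^{(n)}$ for the first $n$ customers.

For a finite set $S$, let $T(S)$ be the length of a shortest tour through $S\cup\{o\}$, and let $\omega(x,S)$ be the distance from $x$ to $S\cup\{o\}$. Put $T_n=T(X^{(n)})$ and $t(n)=\mathrm E\,T_n$. The radial cost is $R=(2/Q)\sum_i|X_i|$. The optimal cost is $\mathrm{VRP}_Q$, and $\mathrm{ITP}_Q$ is the cost of the heuristic applied to an optimal tour. Our results hold whichever optimal tour is used. Define

$$\rho_n=\max_{1\le Q\le n}\frac{\mathrm{ITP}_Q}{\mathrm{VRP}_Q},$$

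with $0/0=1$.

A positive nondecreasing sequence $f$ is *slowly varying* if $f(2n)/f(n)\to1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $o_{\mathrm P}(1)$ for a term that tends to 0 in probability and $O_{\mathrm P}(1)$ for one that is bounded in probability.

## 2. Lower bounds on the optimal cost

In this section the customers $x_1,\dots,x_n\in\mathbb D$ are fixed. Let $S$ be the set of their locations, let $S_i=\{x_j:j\ne i\}$, and let $\omega_i=\omega(x_i,S_i)$. The open discs with centers $x_i$ and radii $\omega_i/2$ are disjoint, and $\omega_i\le|x_i|$. Comparing areas gives

$$\sum_{i:\,|x_i|\le r}\omega_i^2\le 9r^2. \tag{1}$$

We begin with the classical bounds.

**Lemma 1.** ([1], [7].) *We have* $\max\{R,T(S)\}\le \mathrm{VRP}_Q\le\mathrm{ITP}_Q\le R+T(S)$.

**Definition 1.** A *cover* of $S$ is a finite family of closed polygonal curves in $\mathbb D$, each starting at $o$, whose union contains $S$. Cut each curve at a point farthest from $o$ into two *legs*, both directed from $o$ to that point. The *detour* of a part of a leg is its length minus its net gain in distance from $o$. Let $L$ be the total length of the legs and $W$ their total detour. Define

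$$F(S)=\inf\,(L+W),\qquad \Delta(S)=F(S)-T(S),$$

where the infimum is over all covers. Since $L\ge T(S)$, we have $\Delta(S)\ge 0$.

The quantity $F(S)$ does not depend on the capacity.

**Lemma 2.** *For every $Q$, we have $\mathrm{VRP}_Q\ge (R+F(S))/2$. If $T(S)>0$, then*

$$\frac{\mathrm{ITP}_Q}{\mathrm{VRP}_Q}\le 2-\frac{\Delta(S)}{T(S)+\Delta(S)}.$$

*Proof.* An optimal solution is a cover. The largest radius on a route is at least $1/Q$ times the sum of the radii of its customers. Hence $W\le\mathrm{VRP}_Q-R$, which gives the first claim. By Lemma 1,

$$\mathrm{ITP}_Q\le\min\{\mathrm{VRP}_Q+T(S),\ 2\,\mathrm{VRP}_Q-\Delta(S)\}.$$

Use the first term if $\mathrm{VRP}_Q\ge F(S)$ and the second otherwise. ∎

To study covers with small detour, we use a metric that penalizes angular motion.

**Definition 2.** Let $\varepsilon=1/k$ for an integer $k\ge2$. The *stretched length* of a curve $\Gamma$, in polar coordinates, is

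$$\|\Gamma\|=\int_\Gamma\big(dr^2+\varepsilon^{-2}r^2\,d\varphi^2\big)^{1/2}.$$

Let $d_\varepsilon$ be the associated distance, and put

$$\Phi(S)=\varepsilon T(S)+\varepsilon^{-2}(\Delta(S)+1).$$

Stretched length is at least Euclidean length. Let $Y$ consist of the $2k$ radii of length 2 whose angles are multiples of $\pi\varepsilon$. They divide the disc $2\mathbb D$ into closed sectors. The map $(r,\varphi)\mapsto(r,k\varphi)$ turns stretched length into Euclidean length, and it maps each sector isometrically onto a half-disc. We can therefore use the following result within each sector.

**Lemma 3.** ([9].) *Every finite planar set is the vertex set of a straight-line graph that is at most 3 times as long as a minimum spanning tree, and in which any two vertices are joined by a path of length at most 5 times their distance.*

**Lemma 4.** *Let $A\subset2\mathbb D$ be a finite union of piecewise smooth arcs, and let $S'\subset A$ be finite. There is a finite union of arcs $H$ with $\|H\|\le12(\|A\|+4/\varepsilon)$, each of whose components meets $S'\cup Y$, with the following property. Any distinct $u,w\in S'$ in the same component of $A$ are joined in $H$ by a path of stretched length at most $5d_\varepsilon(u,w)$.*

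*Proof.* Let $A_0$ be the component of $A\cup Y$ that contains $Y$. For each pair of points of $S'\cap A_0$, fix a $d_\varepsilon$-shortest path. Divide it, at finitely many points of $Y$, into pieces that each lie in one sector. Add the division points to $S'$.

For each sector $\Sigma$ and each component $Z$ of $(A\cup Y)\cap\Sigma$, apply Lemma 3 to the image of $S'\cap Z$ in the half-disc. A minimum spanning tree of this set has length at most $2\|Z\|$. Let $H$ be the union of the resulting graphs, mapped back to the sectors. The length bound follows from $\sum\|Z\|\le2(\|A\|+4/\varepsilon)$.

A component of $A\cup Y$ other than $A_0$ lies in one sector and is one of the sets $Z$. Each set $A_0\cap\Sigma$ is also one of the sets $Z$, since each of its points is connected within it to the two bounding radii, which meet at $o$. Thus every piece of a fixed shortest path can be replaced by a path in $H$ at most 5 times as long. ∎

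We next define a quantity that bounds the cost of serving an extra customer.

**Definition 3.** Points $u,w\in S$ *bracket* a point $x\in\mathbb D$ if

$$|u|\le|x|\le|w|\quad\text{and}\quad \lambda:=d_\varepsilon(u,x)+d_\varepsilon(x,w)\le\varepsilon|x|/4 .$$

Let $g(x,S)$ be the minimum of $\omega(x,S)$ and the values $\varepsilon\lambda$ over all bracketing pairs.

Enlarging $S$ cannot increase $g(x,S)$.

For the next two proofs, fix a cover with $L+W\le F(S)+1$. For each point of $S\setminus\{o\}$, *mark* one of its occurrences on a leg. We have

$$W\le\Delta(S)+1,\qquad L\le T(S)+\Delta(S)+1. \tag{2}$$

Let $\psi$ be the angle between a leg and the outward radial direction, so that $W=\int(1-\cos\psi)\,ds$. Since

$$(\cos^2\psi+\varepsilon^{-2}\sin^2\psi)^{1/2}\le1+\tfrac12\varepsilon^{-2}\sin^2\psi\le1+\varepsilon^{-2}(1-\cos\psi),$$

the total stretched length $\Lambda$ of the legs satisfies

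$$\Lambda\le L+\varepsilon^{-2}W. \tag{3}$$

**Lemma 5.** *We have* $\sum_{i=1}^n g(x_i,S_i)\le C\Phi(S)$.

*Proof.* Customers with $\omega_i=0$ contribute nothing, and we ignore them. The marks divide the legs into subarcs. Call $x_i$ *exceptional* if its mark is the first or last on its leg, or if its two adjoining subarcs have total stretched length greater than $\varepsilon|x_i|/4$.

At most $2L/r$ legs reach radius $r/2$. Hence the number of exceptional customers with $r/2<|x_i|\le r$ is at most

$$\frac{4L}{r}+\frac{16\Lambda}{\varepsilon r}\le\frac{20\Lambda}{\varepsilon r}.$$

By (1) and the Cauchy–Schwarz inequality, their values $\omega_i$ sum to at most $C(r\Lambda/\varepsilon)^{1/2}$. Summing over $r=1,\frac12,\frac14,\dots$, the exceptional customers contribute at most $C(\Lambda/\varepsilon)^{1/2}\le C(\varepsilon\Lambda+\varepsilon^{-2})$.

For any other $x_i$, let $u$ and $w$ be the preceding and following marked points. If $|u|>|x_i|$ or $|x_i|>|w|$, then the corresponding subarc has detour at least its length, and hence at least $\omega_i$. Such customers contribute at most $2W$. In the remaining case $u$ and $w$ bracket $x_i$, and these customers contribute at most $2\varepsilon\Lambda$. Now apply (2) and (3). ∎

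**Lemma 6.** *There is a closed curve $G$ through $S\cup\{o\}$, of Euclidean length at most $T(S)+C\Phi(S)$, such that every $x\in\mathbb D$ is within Euclidean distance $12g(x,S)$ of $G$.*

*Proof.* Extend each leg radially outward by $\varepsilon$ times the radius of its endpoint. This adds length at most $\varepsilon L$. Parametrize the extended legs by stretched length. For a parameter interval $I$, let $\kappa(I)$ be its length minus its net gain in radius. Then $\kappa$ is a nonnegative measure, and by (3) its total mass is $\Lambda-(L-W)\le2W/\varepsilon^2$.

Call a pair of distinct points $u,w\in S$ *short* if $|u|\le|w|$ and $\delta:=d_\varepsilon(u,w)\le\varepsilon|u|/2$. Its two *windows* are the parameter interval of length $2\delta$ that follows the mark of $u$ and the one of length $2\delta$ that precedes the mark of $w$. The first exists because the extension of the leg has length at least $\varepsilon|u|\ge 2\delta$. The second exists because $|w|\ge2\delta$.

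We construct $G$ so that every short pair has the following property.

(∗) Each radius in $[|u|,|w|]$ is attained by a point $z\in G$ with $d_\varepsilon(u,z)\le5\delta$.

Since $|w|-|u|\le\delta$, a window whose gain in radius is at least $\delta$ already supplies these points. Call a short pair *slow* if neither window does so. Each window $I$ of a slow pair has $\kappa(I)>|I|/2$.

Among the windows of slow pairs, a minimal subfamily with the same union covers each parameter at most twice. The union therefore has length at most $8W/\varepsilon^2$. Call its maximal intervals *slow arcs*.

Form a graph on the slow arcs by linking, for each slow pair, the arcs that contain its windows. Choose a rooted spanning forest. For each forest edge, draw a $d_\varepsilon$-shortest path between the points of the corresponding pair. This path is at most half as long as the child arc, which contains one of the windows. The slow arcs and these paths form a set $A$ with $\|A\|\le12W/\varepsilon^2$, and every slow pair lies in a single component of $A$.

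Apply Lemma 4 with $S'=S\cap A$. The resulting set $H$ gives (∗) for the slow pairs, by continuity of the radius along a path. The union of the cover, the extensions, $Y$ and $H$ is connected. Let $G$ traverse the cover once and the other parts twice. Its length is at most

$$L+2\varepsilon L+C(W/\varepsilon^2+1/\varepsilon)\le T(S)+C\Phi(S).$$

Clearly $x$ is within distance $\omega(x,S)$ of $G$. Suppose that $u$ and $w$ bracket $x\ne o$. Then $|u|\ge|x|-\lambda\ge|x|/2$, so either $u=w$ or the pair is short. In both cases there is $z\in G$ with $|z|=|x|$ and $d_\varepsilon(x,z)\le6\lambda$. A $d_\varepsilon$-shortest path from $x$ to $z$ stays at radius at least $|x|-3\lambda\ge|x|/2$. It therefore sweeps an angle of at most $12\varepsilon\lambda/|x|$, and so $|x-z|\le12\varepsilon\lambda$. ∎

## 3. Probabilistic analysis

Lemma 5 concerns the removal of a customer and Lemma 6 the addition of one. Exchangeability connects the two. We first record a variance bound. The use of the Efron–Stein inequality for tours goes back to Steele [13].

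**Lemma 7.** *For every $\mu$ and $n$, the variances of $T_n$ and $F(X^{(n)})$ are at most 144.*

*Proof.* Let $Z$ be $T$ or $F$. Adding a return trip to $x$ from a nearest point of $S\cup\{o\}$ shows that

$$0\le Z(S\cup\{x\})-Z(S)\le4\omega(x,S).$$

The Efron–Stein inequality [5] gives $\operatorname{Var}Z(S)\le\sum_i\mathrm E\,(Z(S)-Z(S_i))^2$ for $S=X^{(n)}$. Apply (1) with $r=1$. ∎

We measure the growth of the tour by

$$\theta_n=\sup_{q\in\{1,2,\dots\}}\frac{t((q+1)n)-t(n)}{q\,t(n)}\ \ge\ \frac{t(2n)}{t(n)}-1 .$$

Since $t$ is nondecreasing and subadditive, $0\le\theta_n\le1$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every distribution $\mu$ on $\mathbb D$ and every $n$ with $\theta_n>0$,*

$$\mathrm P\big(\rho_n>2-c\,\theta_n^3\big)\le\frac{C}{\theta_n^6\,t(n)^2}.$$

*Proof.* Construct $G$ from $X^{(n)}$ by Lemma 6, and serve each of $qn$ further customers by a return trip from $G$. This gives

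$$T_{(q+1)n}\le T_n+C\Phi(X^{(n)})+24\sum_{i=n+1}^{(q+1)n}g(X_i,X^{(n)}).$$

For $i>n$, monotonicity of $g$, exchangeability and Lemma 5 give

$$\mathrm E\,g(X_i,X^{(n)})\le\mathrm E\,g(X_n,X^{(n-1)})\le\frac Cn\,\mathrm E\,\Phi(X^{(n)}).$$

Write $\Delta_n=\Delta(X^{(n)})$. Taking expectations and dividing by $q$, we obtain an absolute constant $C_1\ge1$ such that

$$\theta_n t(n)\le C_1\big(\varepsilon t(n)+\varepsilon^{-2}(\mathrm E\Delta_n+1)\big).$$

Choose $1/\varepsilon=\lceil2C_1/\theta_n\rceil\le3C_1/\theta_n$. Then

$$\mathrm E\Delta_n+1\ge4a,\qquad\text{where } a=\frac{\theta_n^3\,t(n)}{72C_1^3}\le t(n).$$

If $a<1$, the theorem is trivial for a large enough $C$. Otherwise $\mathrm E\Delta_n\ge3a$. By Lemma 7 and Chebyshev's inequality, with probability at least $1-288/a^2$ both $T_n$ and $F(X^{(n)})$ are within $a$ of their means. On this event $\Delta_n\ge a$ and $T_n\le2t(n)$, so Lemma 2 gives $\rho_n\le2-a/(3t(n))$. ∎

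**Corollary 1.** (a) *If $\liminf_n t(qn)/t(n)>1$ for some integer $q\ge2$, then there is $\hat c>0$ such that $\mathrm P(\rho_n\le2-\hat c)\to1$. In particular, this holds if $t(n)=\Theta(n^\gamma)$ for some $\gamma>0$.*

(b) *If $\rho_n\to2$ in probability, then $t$ is slowly varying.*

*Proof.* In (a), $t(n)\to\infty$ and $\liminf\theta_n>0$, so Theorem 1 applies. If $t$ is not slowly varying, then $t(n)\to\infty$ and $\theta_n$ is bounded away from 0 along a subsequence. This proves (b). ∎

If $\mu$ has a nonzero absolutely continuous part, then $t(2n)/t(n)\to\sqrt2$ by [2]. Thus the conclusion of [4] holds for all such distributions with one constant $\hat c$.

## 4. A family of singular distributions

Our distributions are concentrated on countably many segments $[o,z_j]$, called *spokes*. With $n$ customers, about $K$ spokes are sampled so densely that a tour must follow each of them. We choose the capacity so that about $K/2$ vehicles are needed. Each vehicle goes out along one spoke and returns along another, and it serves almost all of its customers near its turning point.

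For this to work, the endpoints $z_j$ must be distributed like the customers themselves. The construction is therefore recursive.

**Definition 4.** A *design* consists of:

- nondecreasing positive integers $K(n)\to\infty$ with $K(n)=o(n)$;
- positive probabilities $p_1,p_2,\dots$ with sum 1 and $p_1\ge\frac12$;
- angles $1\ge\alpha_1>\alpha_2>\cdots$ with limit 0.

Given a design, put $n_d=\max(\{2\}\cup\{n:K(n)\le d^2\})$. We construct $\mu$ in three steps.

*Labels.* Choose $\delta_k>0$ with $\delta_{k+1}\le\delta_k/3$ and $2\delta_k\le4^{-(n_{2^k})^2}$. Let $U=\sum_{k\ge1}\xi_k\delta_k$, where the $\xi_k$ are independent fair bits. Then $U$ is nonatomic and lies in $(0,1)$ almost surely. Given $n$, take the least $k\ge1$ with $4^k\ge K(n)$ and fix the first $k-1$ bits. This shows that

$$\text{the support of $U$ is covered by at most $\sqrt{K(n)}$ intervals of length $4^{-n^2}$.} \tag{4}$$

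A *label* is a pair $(J,V)$ with $\mathrm P(J=j)=p_j$ and $V=(I+U)/n_J$. Here $I$ is uniform on $\{0,\dots,n_J-1\}$ given $J$, and $U$ is independent of $(I,J)$. For every interval $E\subset[0,1]$,

$$\mathrm P(V\in E\mid J=j)\ge|E|-2/n_j. \tag{5}$$

*Targets.* Choose pairs $(d_j,v_j)\in\mathbb N\times(0,1)$, for $j\ge2$, whose empirical distribution converges weakly to the law of $(J,V)$, and which satisfy

$$d_j<j,\qquad\sum_{j:\,d_j\ge d}p_j\le1/n_d\quad(d\ge2). \tag{6}$$

To obtain them, fix a realization of independent labels whose empirical distribution converges to this law. Choose increasing integers $j_d>d$ with $\sum_{j\ge j_d}p_j\le1/n_d$, and reset $d_j$ to 1 whenever $j<j_{d_j}$. Each original value is reset only finitely often. The reset indices therefore have density zero, and the limit is unchanged.

*Spokes.* Identify the plane with $\mathbb C$ and set

$$z_1=1,\qquad z_j=v_j\,z_{d_j}\exp(\mathrm i\,w_{d_j}\alpha_j)\quad(j\ge2).$$

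Here $w_d=(d^*)^{-2}$, where $d^*$ is the least index for which $z_{d^*}$ has the same direction as $z_d$. Thus $d^{-2}\le w_d\le1$, and the weights of the distinct directions sum to less than 2. Spoke $j$ ends within distance $\alpha_j$ of the point $v_jz_{d_j}$.

Let $\mu$ be the law of $Vz_J$. It is a nonatomic distribution on $\mathbb D$. We generate customers together with their labels, and say that a customer *belongs* to spoke $J$. Put $b=\mathrm E|X_1|$. Since $p_1\ge\frac12$ and $n_1\ge2$, we have $b\ge\frac18$. The function $(d,v)\mapsto v|z_d|$ is bounded and continuous, so

$$\sum_{j\le K}|z_j|=(b+o(1))K\qquad(K\to\infty). \tag{7}$$

## 5. Probabilistic analysis of the examples

### 5.1. The tour, the optimum and the heuristic

We use a standard strip bound. For $N$ points in a sector of $\mathbb D$ of angle $\alpha$,

$$T\le2+4\sqrt{\alpha N}. \tag{8}$$

To see this, divide the sector into $k=\lceil\sqrt{\alpha N}\rceil$ equal parts. Travel out and back along one radius of each part, and reach each point by a return trip of length at most $2\alpha/k$. In particular, any $N$ points of $\mathbb D$ have $T\le13\sqrt N$.

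Fix a design and an integer $m\ge1$. Write

$$K=K(n),\qquad Q=\lceil2n/K\rceil,\qquad s=\min_{j<K}(\alpha_j-\alpha_{j+1}),\qquad\bar p=\sum_{j>m}p_j,$$

$$A_n=\frac1K\sum_{j\le K}\min\Big\{1,\frac1{np_js}\Big\},\qquad B_n=\frac1K\Big(n\alpha_K\sum_{j>K}p_j\Big)^{1/2},\qquad e_n=\bar p+m^2A_n+B_n .$$

The term $A_n$ measures the gaps on the first $K$ spokes, and $B_n$ measures the cost of the later spokes. Note that $s\le1/(K-1)$. The $o$-terms below may depend on $\mu$ and $m$, but $C$ is absolute.

**Lemma 8.** *We have* $t(n)\ge(b-Ce_n-o(1))K$.

*Proof.* Let $\mathcal J=\{j:\sqrt K\le j\le K,\ d_j\le m\}$. By (7) and the choice of targets,

$$\sum_{j\in\mathcal J}|z_j|\ge(b-\bar p-o(1))K.$$

For large $n$, the directions of these spokes are pairwise at least $s/m^2$ apart. If their targets have the same direction, this follows from the definition of $s$. Otherwise it holds because there are at most $m$ target directions and $\alpha_j\to0$. With $h=s/(2m^2)$, a point $x$ on one of these spokes is therefore at distance at least $h|x|$ from the others.

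Let $S'$ be the set of customers belonging to these spokes. For $x\in S'$, let $\mathrm{gap}(x)$ be the distance to the next point of $S'\cup\{o\}$ inward along its spoke. Put $\ell(x)=\min\{\mathrm{gap}(x),h|x|\}$.

For $y>0$, join two points of $S'\cup\{o\}$ when their distance is less than $y$. If $\ell(x)\ge y$, then the component of $x$ lies on its spoke and has $x$ as its innermost point. These components are distinct and do not contain $o$. A tour of $S'\cup\{o\}$ thus has at least $|\{x:\ell(x)\ge y\}|$ edges of length at least $y$. Integrating over $y$ gives

$$T_n\ge\sum_{x\in S'}\ell(x).$$

The contribution of spoke $j$ to this sum is at least the measure of the set of radii $r$ for which the spoke has a customer with radius in $(r,(1+h)r]$. For $j\in\mathcal J$ we have $n_j\ge n$. By (5), if $0<r\le|z_j|-h$, the probability that there is no such customer is at most

$$\exp\big(-np_j(hr-2/n_j)\big)\le \exp(2-np_jhr).$$

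The expected contribution of spoke $j$ is therefore at least $|z_j|-h-\min\{1,8/(np_jh)\}$. Sum over $j\in\mathcal J$. ∎

**Lemma 9.** *We have* $\mathrm{VRP}_Q\le(b+Ce_n+o_{\mathrm P}(1))K$.

*Proof.* We assign the customers to closed walks of three kinds and then restore feasibility.

Fix an integer $l$. A *cell* is a set of labels $\{d\}\times((i-1)/l,i/l]$ with $d\le m$ and $1\le i\le l$. It corresponds to a segment of spoke $d$ of length at most $1/l$. A cell of probability $q$ contains $(q+o(1))K$ targets with $m<j\le K$. It also contains the labels of $(q+o_{\mathrm P}(1))n$ customers.

In each cell, pair these targets, leaving at most one unpaired. For a pair $j,j'$, go out along spoke $j$, traverse the segment of the cell, and return along spoke $j'$. This walk has length at most

$$|z_j|+|z_{j'}|+\alpha_j+\alpha_{j'}+2/l .$$

By (7), all these walks cost at most $(b+1/l+o(1))K$. Assign to each walk the customers belonging to its two spokes. Then, while its load is below $Q$, add unassigned customers of its cell.

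The walks of a cell have total capacity $(q+o(1))n$, and $(\bar p+o_{\mathrm P}(1))n$ customers belong to spokes $j>m$. Hence at most $(\bar p+o_{\mathrm P}(1))n$ customers of the first $m$ spokes remain unassigned.

Second, there are $(\bar p+o(1))K$ unpaired spokes with $j\le K$, including the first $m$. Serve the unassigned customers of each by a walk of length at most 2.

Third, the spokes with $j>K$ lie in sectors, one for each target direction, whose angles sum to at most $2\alpha_K$. By (6), the expected number of customers belonging to spokes with $d_j\ge\lceil\sqrt K\rceil$ is at most 1. Thus at most $\sqrt K+O_{\mathrm P}(1)$ of these sectors need a walk. Let $N$ be the number of customers belonging to spokes $j>K$. It is binomial, so $\sqrt N\le\sqrt{\mathrm EN}+O_{\mathrm P}(1)$. By (8) and the Cauchy–Schwarz inequality, these walks cost at most

$$2\sqrt K+O_{\mathrm P}(1)+4\sqrt{2\alpha_KN}\le(6B_n+o_{\mathrm P}(1))K.$$

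A walk with $N'>Q$ customers becomes feasible after at most $N'/Q$ returns to the depot, each costing at most 2. An overloaded walk carries only customers of spokes $j>m$ or customers left unassigned in the first step. There are at most $(2\bar p+o_{\mathrm P}(1))n$ of these, so the returns cost at most $(2\bar p+o_{\mathrm P}(1))K$. Since $l$ is arbitrary, the lemma follows. ∎

**Lemma 10.** *We have $\mathrm{ITP}_Q\ge T_n+(b-\bar p-o_{\mathrm P}(1))K$. The same bound holds for every division of an optimal tour into consecutive blocks of at most $Q$ customers.*

*Proof.* For $n\ge2$, the points of $X^{(n)}\cup\{o\}$ determine fewer than $n^2$ distances. Hence there is $\sigma=2^i4^{-n^2}$, with $0\le i<n^2$, such that no distance lies in $(\sigma,2\sigma]$. Being within distance $\sigma$ is then an equivalence relation on these points, and distinct classes are more than $2\sigma$ apart. By (4), the customers of the first $m$ spokes lie in at most $M\sqrt K$ classes, where $M=n_1+\dots+n_m$.

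An oriented optimal tour leaves each class at most five times. Otherwise two leaving edges $(x,x')$ and $(y,y')$ have directions within $\pi/3$ of each other, and

$$|x-y|+|x'-y'|\le2\sigma+\max\{|x-x'|,|y-y'|\}<|x-x'|+|y-y'|.$$

Replacing these edges by $xy$ and $x'y'$ would give a shorter tour.

Consider a class with $N$ customers of mean radius $\bar r$. Allowing for the depot, its customers form at most six runs in the tour. At least $N/Q-6$ cuts therefore fall between consecutive customers of the class. A cut between $x$ and $x'$ adds $|x|+|x'|-|x-x'|$ to the cost. This amount is always nonnegative, and within the class it is at least $2\bar r-3\sigma$. So the class adds at least $2N\bar r/Q-3\sigma N-12$.

Summing over the classes that contain customers of the first $m$ spokes gives

$$\mathrm{ITP}_Q\ge T_n+\frac2Q\sum_{i:\,J_i\le m}|X_i|-3n2^{-n^2}-12M\sqrt K,$$

where $J_i$ is the spoke to which $X_i$ belongs. Since $2n/Q\sim K$, the law of large numbers completes the proof. ∎

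**Proposition 1.** *For every design and every fixed $m$,*

$$\Big|\frac{t(n)}K-b\Big|\le Ce_n+o(1),\qquad\frac{\mathrm{ITP}_Q}{\mathrm{VRP}_Q}\ge2-Ce_n-o_{\mathrm P}(1).$$

*Proof.* By Lemma 7, $T_n=t(n)+O_{\mathrm P}(1)$. The first claim follows from Lemmas 8 and 9, since $T_n\le\mathrm{VRP}_Q$. Lemmas 8–10 give

$$2\,\mathrm{VRP}_Q-\mathrm{ITP}_Q\le(Ce_n+o_{\mathrm P}(1))K.$$

Finally, $\mathrm{VRP}_Q\ge R=(b+o_{\mathrm P}(1))K$ and $b\ge\frac18$. ∎

### 5.2. Limits on the approximation ratio

Our first design gives the converse to Corollary 1(b).

**Theorem 2.** *Let $f$ be positive, nondecreasing, unbounded and slowly varying. There are a nonatomic distribution on $\mathbb D$, a constant $b>0$ and capacities $Q_n$ such that $t(n)\sim bf(n)$ and*

$$\frac{\mathrm{ITP}_{Q_n}}{\mathrm{VRP}_{Q_n}}\to2\quad\text{in probability}.$$

*Proof.* Let $K(n)=\lceil f(n)\rceil$ and $N_j=\min\{n:K(n)\ge j\}$. By iterating $K(2n)/K(n)\to1$, we find that for every $\eta>0$ and all large $n$,

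$$K(n')\le(1+\eta)(n'/n)^\eta K(n)\qquad(n'\ge n). \tag{9}$$

In particular, $K(n)=o(n)$, and $N_j\ge j^4$ for large $j$. Take $\alpha_j=1/j$, so that $s\ge K^{-2}$. Take $p_j=j^2/N_j$ for all sufficiently large $j$, and choose the remaining probabilities to complete a design.

Fix $0<\eta<\frac14$ and $M>1$. For large $n$, slow variation gives $K(\lfloor n/M\rfloor)\ge(1-\eta)K$. If $\eta K\le j\le(1-\eta)K$, then $N_j\le n/M$, and so $np_js\ge\eta^2M/2$. Therefore $\limsup A_n\le2\eta+2/(\eta^2M)$. Letting $M\to\infty$ and then $\eta\to0$ shows that $A_n\to0$.

For $j>K$ we have $N_j>n$, and (9) gives $n/N_j\le((1+\eta)K/j)^{1/\eta}$. Hence

$$\limsup_n B_n^2=\limsup_n\frac1{K^3}\sum_{j>K}\frac{j^2n}{N_j}\le\int_1^\infty x^2\min\Big\{1,\Big(\frac{1+\eta}x\Big)^{1/\eta}\Big\}\,dx .$$

The integral is $O(\eta)$, so $B_n\to0$. Thus $e_n\to\bar p$. The distribution and the capacities do not depend on $m$, so we may let $m\to\infty$ in Proposition 1. ∎

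Since $t(n)\le13\sqrt n$, Corollary 1(a) applies whenever $t(n)=\Omega(\sqrt n)$. To show that no weaker lower bound suffices, we need to compare different sample sizes.

**Lemma 11.** *Let $\tau(n)=t(n)/\sqrt n$. There is an absolute constant $C_2$ such that $\tau(N)\le C_2\,\tau(n)^{1/3}$ for every distribution on $\mathbb D$ and all $N\ge n$.*

*Proof.* We have $\sum_i\omega_i\le T_n$, so exchangeability gives $\mathrm E\,\omega(X_{n+1},X^{(n)})\le t(n)/n$. Put $h=\tau(n)^{1/3}/\sqrt n$. By Markov's inequality, a new customer is farther than $h$ from $X^{(n)}\cup\{o\}$ with probability at most $\tau(n)^{2/3}$. A tour through all such customers has expected length at most $13\sqrt N\,\tau(n)^{1/3}$.

The other new customers lie in $n+1$ discs of radius $h$ centered on the old tour. Tours from the centers serve them at a total cost of at most $13h\sqrt{(n+1)N}$. Thus $\tau(N)\le\tau(n)+C\tau(n)^{1/3}$, and the claim follows because $\tau(n)\le13$. ∎

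**Theorem 3.** *For every sequence $a_n=o(\sqrt n)$, there is a nonatomic distribution on $\mathbb D$ such that $t(n)\ge a_n$ for all large $n$, and $\rho_n\to2$ in probability along a subsequence.*

*Proof.* Let $1=K_0<K_1<\cdots$ be integers to be chosen. Put $\pi_k=4^{-k^2}$ and $N_k=k2^kK_k^2/\pi_k$ for $k\ge1$. Define a design as follows.

- Set $K(n)=K_k$ for $N_k\le n<N_{k+1}$, and $K(n)=1$ for $n<N_1$.
- Divide the probability $\pi_k$ equally among the indices $K_{k-1}<j\le K_k$, and give the remaining probability to $j=1$.
- Set $\alpha_{K_k}=2^{-k}$ for $k\ge0$, and interpolate linearly.

At $n=N_k$ we have $s\ge2^{-k}/K_k$, and $p_j\ge\pi_k/K_k$ for all $j\le K_k$. Therefore

$$A_n\le1/k,\qquad B_n^2\le2k\,\pi_{k+1}/\pi_k\to0 .$$

Proposition 1, with $m$ arbitrarily large, shows that $\rho_{N_k}\to2$ in probability and that $t(N_k)\sim bK_k$. For large $k$ it follows that

$$\tau(N_k)\ge c_k:=\frac1{10}\Big(\frac{\pi_k}{k2^k}\Big)^{1/2}.$$

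The numbers $c_k$ do not depend on the integers $K_k$. We can therefore choose $K_k$ so large that $a_n\le(c_{k+1}/C_2)^3\sqrt n$ for all $n\ge N_k$. For large $k$ and $N_k\le n\le N_{k+1}$, Lemma 11 gives $t(n)\ge(c_{k+1}/C_2)^3\sqrt n\ge a_n$. ∎

The last design limits the improvement that power growth can guarantee.

**Theorem 4.** *There are absolute constants $\gamma_0,C>0$ such that, for every $0<\gamma\le\gamma_0$, some nonatomic distribution on $\mathbb D$ has $t(n)=\Theta(n^\gamma)$ and $\mathrm P(\rho_n\ge2-C\gamma)\to1$.*

*Proof.* Assume $\gamma\le\frac18$ and put $\nu=1/(2\gamma)\ge4$. Take

$$K(n)=\lceil n^\gamma\rceil,\qquad\alpha_j=j^{-\nu},\qquad p_j=j^{1-\nu}/\nu\quad(j\ge2),$$

with the remaining probability at $j=1$. Let $m=1$, so that $\bar p\le1/\nu$.

We have $n\sim K^{2\nu}$ and $s\sim\nu K^{-\nu-1}$. Thus $np_js\sim(K/j)^{\nu-1}$ uniformly in $j\ge2$, and $A_n\le1/\nu+o(1)$. Also $\sum_{j>K}p_j\le K^{2-\nu}/(\nu(\nu-2))$, which gives $B_n\le2/\nu+o(1)$. Hence $e_n\le8\gamma+o(1)$. Since $b\ge\frac18$, Proposition 1 gives both claims when $\gamma_0$ is small enough. ∎

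If $t(n)=\Theta(n^\gamma)$, then $\limsup\theta_n\ge2^\gamma-1$. Theorem 4 therefore shows that the improvement $c\theta_n^3$ in Theorem 1 cannot be replaced by $c\theta_n^a$ for any $a<1$.

## 6. Summary

The improvement over the factor 2 found by Bompadre, Dror and Orlin does not hold for all independent, identically distributed planar customers. For one depot and bounded support, it holds whenever multiplying the sample size by a fixed factor increases the expected tour length by a fixed proportion, with or without a density.

We obtained two sharp thresholds. The unbounded orders of growth compatible with convergence of the ratio to 2 are exactly the slowly varying ones. Convergence to 2 along a subsequence is excluded by $t(n)=\Omega(\sqrt n)$, and by no lower bound of order $o(\sqrt n)$.

We have not determined the best power of $\theta_n$ in Theorem 1. It lies between 1 and 3.
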